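\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Wb}{\mathbf{W}}
\newcommand{\Ub}{\mathbf{U}}
\newcommand{\Vb}{\mathbf{V}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bT}{\boldsymbol{\Theta}}
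\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\oC}{\overline{C}}
\newcommand{\uC}{\underline{C}}

\title{\huge A Dimension-Free Descent Lemma and Convergence of Gradient Descent for Deep ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing analyses of gradient descent (GD) for over-parameterized deep ReLU networks hold near initialization. With the cross-entropy loss, GD on any fixed network must leave that region. Beyond it, known convergence guarantees use gradient flow or smooth activations, because the descent lemma of smooth optimization fails for ReLU. In this work, we prove a substitute that holds at every point of parameter space: any $B$ consecutive GD steps satisfy the classical descent inequality up to a relative error $O(1/\sqrt{\log B})$, with constants independent of the width, the input dimension and the sample size. An explicit network on which GD goes uphill shows that a polylogarithmic rate is unavoidable. We then show that at a fixed polynomial width $m$, GD from Gaussian initialization, with any constant step size up to $\tilde O(m^{-1/2})$, drives the loss of a deep ReLU network to zero, and that all its limiting directions are stationary for margin maximization.
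\end{abstract}

\section{Introduction}\label{sec:intro}

Deep ReLU classifiers are trained by running a gradient method on the cross-entropy loss, often long after the training error has reached zero. This loss can only vanish if the weights grow without bound. Theory describes the beginning and the end of such a run by different methods, and neither method covers the whole run.

The beginning is well understood. \citet{allen2019,zou2020} showed that gradient descent (GD) fits the training data when the network is wide enough. \citet{cao2020} added a generalization guarantee, which was sharpened by \citet{ji2020a,chen2021,li2025}. These proofs use the randomness of the initialization to show that few neurons change their activation, so that the network is almost linear in its weights. For the cross-entropy loss, the required width therefore grows as the target loss decreases. On a fixed network, the guarantees expire after finitely many iterations.

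For the end of the run, \citet{lyu2020} proved that once the loss is below $(\log 2)/n$, gradient \emph{flow} drives it to zero and approaches stationary points of a margin maximization problem. Their theorem for gradient \emph{descent} requires a smooth network. They left the nonsmooth case open, observing that no inequality was known that bounds the decrease of the loss from below. Later discrete-time results also assume smoothness \citep{chatterji2021,cai2024,cai2025}. \citet{schechtman2025} allow ReLU, but assume that the normalized margin stays bounded away from zero. The obstacle is that neurons can be attracted to their kinks and switch at every step. A single step can then increase the loss at first order, however small the step size is.

This leads to the following question:
\begin{center}
\emph{Does gradient descent with a fixed step size train a fixed deep ReLU network to convergence?}
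\end{center}
We study it for the network, initialization and algorithm of \citet{cao2020}, with the stopping rule removed.

\subsection{Our Main Results and Contributions}

Our answer is summarized below.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
Fix the depth, and suppose that the $n$ training examples are separated with margin $\gamma$ by the network gradients at initialization. If the width satisfies $m\geq \max\{d,\mathrm{poly}(n,1/\gamma)\}$, then with high probability, GD with any constant step size $\eta\leq\tilde O(\gamma^4m^{-1/2})$ drives the loss to zero at the rate $O(1/k)$. The normalized margin converges to a positive limit, and every limiting direction of the weights satisfies the Karush--Kuhn--Tucker (KKT) conditions of margin maximization.
\end{theorem}

\noindent\textbf{Our contributions.}
\begin{itemize}
\item We prove a descent lemma for blocks of GD steps on ReLU networks (Theorem~\ref{thm:descent}). It is deterministic, holds at arbitrary weights, and depends on the network only through its depth and spectral norms. The proof shows that the almost-linearity used by \citet{cao2020} near initialization holds along \emph{every} trajectory at most time scales. Hardy's inequality takes the place of randomness.
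\item We show that the error in this lemma cannot decay faster than polylogarithmically in the block length (Theorem~\ref{thm:lower}).
\item We extend the theorem of \citet{lyu2020} to GD on ReLU networks, under an explicit condition that does not involve the width (Theorem~\ref{thm:small}). We verify this condition from random initialization, for step sizes up to nearly $\sqrt m$ times larger than those of \citet{cao2020} (Theorem~\ref{thm:main}), and derive test error bounds (Corollary~\ref{cor:gen}).
\end{itemize}
A logarithmic rate is enough because the cross-entropy loss shrinks the effective step size. By the time GD leaves the neighborhood of initialization, the loss is about $e^{-\sqrt m}$. Blocks of exponential length are then short in parameter space, and the error of the descent lemma is polynomially small in $m$.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $\|\cdot\|_2$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. For a collection $\Wb=\{\Wb_l\}_{l=1}^L$ we put $\|\Wb\|^2=\sum_l\|\Wb_l\|_F^2$, with inner product $\la\cdot,\cdot\ra$. The symbols $c,C,C_1,\dots,\oC,\uC$ denote positive constants that depend only on the depth $L$. Unnumbered constants may change between statements; $\oC$ is sufficiently large and $\uC$ sufficiently small. The notation $\tilde O(\cdot)$ omits logarithmic factors.

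\section{Additional Related Work}

\noindent\textbf{The subgradient method.}
\citet{davis2020,bolte2021} proved asymptotic stationarity with vanishing steps for function classes that contain ReLU networks. \citet{bianchi2022,josz2024} treat small constant steps. These results compare the iterates with a differential inclusion through compactness, and give no explicit step size. Theorem~\ref{thm:descent} can be read as a quantitative form of the chain rule on which they rely.

\noindent\textbf{Complexity of nonsmooth optimization.}
Dimension-free rates are known for modified, randomized algorithms \citep{zhang2020,cutkosky2023}. \citet{jordan2023} showed that no deterministic algorithm has such a rate on general Lipschitz functions, and handled ReLU networks by smoothing them. We analyze unmodified GD. Pathological subgradient trajectories were constructed by \citet{daniilidis2020}. Our example has constant depth and bounded norms, and its frequency-doubling chain is reminiscent of Nesterov's Chebyshev--Rosenbrock functions \citep{gurbuz2012}.

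\noindent\textbf{Long-time behavior of ReLU training.}
For gradient flow, \citet{ji2020b} proved directional convergence, and \citet{telgarsky2022} connected the early and late phases for two-layer networks. For discrete GD, complete analyses exist for two-layer networks on nearly orthogonal data \citep{frei2023,kou2023} and for a minimal ReLU classifier \citep{nguyen2026}.

\noindent\textbf{Large step sizes.}
\citet{telgarsky2022,wu2024} analyzed large steps for wide two-layer networks over a finite horizon. \citet{haas2025} identified $m^{-1/2}$ as a natural step size scale for the cross-entropy loss. Our analysis of the early phase adapts the perceptron arguments of \citet{ji2020a,telgarsky2022,wu2024}.

\noindent\textbf{Quantitative differentiation.}
A Lipschitz function is close to affine at most locations and scales \citep{dorronsoro1985}. We borrow the idea of summing errors over dyadic scales and selecting a good one. In our setting the approximation must use the gradients computed at the iterates, which requires the structure of the network.

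\section{Problem Setup and Training Algorithm}\label{sec:setup}

Let $\sigma(z)=\max\{0,z\}$. We consider networks with $L$ hidden layers,
\[
f_{\Wb}(\xb)=\vb^\top\sigma(\Wb_L^\top\sigma(\Wb_{L-1}^\top\cdots\sigma(\Wb_1^\top\xb)\cdots)),
\]
where $\vb\neq\mathbf 0$ is fixed and $\nu:=\|\vb\|_2$. The training examples $(\xb_i,y_i)\in\RR^d\times\{\pm1\}$ satisfy $\|\xb_i\|_2\leq1$. Given a loss $\ell$, the margins, the training loss and the surrogate error are
\[
q_i(\Wb)=y_if_{\Wb}(\xb_i),\qquad L_S(\Wb)=\frac1n\sum_{i=1}^n\ell(q_i(\Wb)),\qquad \cE_S(\Wb)=\frac1n\sum_{i=1}^n|\ell'(q_i(\Wb))|.
\]
Unless stated otherwise, $\ell(z)=\log(1+e^{-z})$ is the cross-entropy loss. The symbol $\nabla$ denotes the gradient in $\Wb$ computed by backpropagation with $\sigma'(z)=\ind\{z>0\}$; see Appendix~\ref{app:rep}.

\subsection{Gradient Descent with Gaussian Initialization}\label{sec:alg}
GD with constant step size $\eta>0$ is the iteration
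\begin{equation}\label{eq:gd}
\Wb^{(k+1)}=\Wb^{(k)}-\eta\nabla L_S(\Wb^{(k)}),\qquad k=0,1,2,\dots.
\end{equation}
We abbreviate $\cL_k=L_S(\Wb^{(k)})$ and $\cE_k=\cE_S(\Wb^{(k)})$.

By \emph{Gaussian initialization} we mean the following setting. All inputs have unit norm, all hidden layers have the same even width $m$, half of the entries of $\vb$ are $+1$ and half are $-1$, and the entries of $\Wb^{(0)}$ are independent $N(0,2/m)$ variables. Only Theorem~\ref{thm:main} and Corollary~\ref{cor:gen} use this setting. The other theorems allow arbitrary widths and starting points.

\section{Main Theory}\label{sec:main}

We begin with three definitions.

\begin{definition}
The \emph{smoothed margin} \citep{lyu2020} is $Q(\Wb)=\ell^{-1}(nL_S(\Wb))$. We write $Q_k=Q(\Wb^{(k)})$.
\end{definition}
Thus $Q>0$ exactly when $L_S<(\log2)/n$. The cross-entropy loss satisfies $|\ell'|=1-e^{-\ell}$ and $0\leq\ell''\leq|\ell'|\leq\ell\leq e^{-z}$. Moreover $|\ell'|\geq\ell/2$ for $z\geq-1$, and $|\ell'|\geq e^{-z}/2$ for $z\geq0$. Since $u\mapsto1-e^{-u}$ is subadditive, it follows that
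\begin{gather}
Q\leq\min_iq_i,\qquad n\cE_S\geq1-e^{-nL_S}=|\ell'(Q)|,\label{eq:Q1}\\
\min_iq_i\leq Q+\log(2n),\qquad L_S/2\leq\cE_S\leq L_S\leq e^{-Q}/n\qquad\text{if }Q\geq0.\label{eq:Q2}
\end{gather}

\begin{definition}\label{def:kkt}
Let $\partial q_i(\Wb)$ be the convex hull of all limits of $\nabla q_i(\Wb_j)$ along sequences $\Wb_j\to\Wb$. A point $\bT$ with $\|\bT\|=1$ and $\min_iq_i(\bT)>0$ is a \emph{KKT direction} if a positive multiple of $\bT$ lies in the convex hull of the sets $\partial q_i(\bT)$, where $i$ ranges over the minimizers of $q_i(\bT)$.
\end{definition}
After rescaling, these are the KKT conditions for minimizing $\|\Wb\|^2$ subject to $q_i(\Wb)\geq1$ for all $i$. The set $\partial q_i$ is the generalized derivative associated with backpropagation \citep{bolte2021}. It contains the Clarke subdifferential and can be larger.

\begin{definition}
A set of inputs is \emph{$(N,\rho)$-clustered} if it is covered by $N$ balls of radius $\rho$ whose centers have norm at most $1$.
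\end{definition}
Every training set is $(n,0)$-clustered. Taking $N=n$ and $\rho=0$ below therefore gives results without any clustering assumption.

\subsection{A Descent Lemma for ReLU Networks}

In this subsection we allow the slightly more general update
\begin{equation}\label{eq:pgd}
\Wb^{(k+1)}=\Wb^{(k)}-\eta\,\cP\nabla L_S(\Wb^{(k)}),
\end{equation}
where $\cP$ is a fixed orthogonal projection. This covers frozen and shared weights.

\begin{theorem}\label{thm:descent}
Let $\ell$ be twice continuously differentiable with $|\ell''|\leq|\ell'|$. Let $\Wb^{(0)}$ be any point with $\|\Wb_l^{(0)}\|_2\leq R$ for all $l$, let $B\geq2$ be an integer, and put
\[
G=\nu R^{L-1},\qquad \kappa=\eta B\,\cE_0\,(G^2+G/R).
\]
If $\kappa\leq\uC$, then the iterates \eqref{eq:pgd} satisfy
\begin{equation}\label{eq:descent}
\cL_B\leq\cL_0-\frac{\|\Wb^{(B)}-\Wb^{(0)}\|^2}{\eta B}+\oC\,\eta B\,(\cE_0G)^2\Big(\kappa+\frac1{\sqrt{\log B}}\Big).
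\end{equation}
\end{theorem}

\begin{remark}
Up to a constant, $\cE_0G$ is the standard upper bound on the gradient norm. Without the term $1/\sqrt{\log B}$, inequality \eqref{eq:descent} is the classical descent lemma for one step of size $\eta B$ on a smooth network. That term is the entire cost of nonsmoothness, however many neurons switch during the block.
\end{remark}

\begin{remark}
The quantity $\|\Wb^{(B)}-\Wb^{(0)}\|/(\eta B)$ is the norm of the gradient averaged over the block. Suppose that $\nu$ and the spectral norms stay bounded by a constant. Take $B=\lceil\exp(C\epsilon^{-4})\rceil$ and $\eta B=c\epsilon^2$, and sum \eqref{eq:descent} over $O(\epsilon^{-4})$ blocks. Then some block has diameter $O(\epsilon^2)$ and average gradient norm at most $\epsilon$. So plain GD reaches approximate stationarity in a number of steps that is independent of the dimension, in contrast with general Lipschitz functions \citep{jordan2023}.
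\end{remark}

The next result shows that the slow rate reflects the actual behavior of GD.

\begin{theorem}\label{thm:lower}
For every integer $J\geq1$ and every $0<\eta\leq2^{-J}$, there are a network with $L=5$ and $O(J)$ neurons, one training example, a coordinate projection $\cP$ and a point $\Wb^{(0)}$ with the following properties. The norms $\nu$ and $\|\Wb_l^{(0)}\|_2$ are bounded by an absolute constant, and for $\ell(z)=-z$, each of the first $2^J$ steps of \eqref{eq:pgd} \emph{increases} $L_S$ by $2\eta/J^2$.
\end{theorem}

Letting $\eta\to0$ with $B=2^J$ shows that $1/\sqrt{\log B}$ in \eqref{eq:descent} cannot be replaced by $o(1/\log^2B)$. Taking $\eta=2^{-J}$ shows that GD can climb by $\Omega(1/\log^2(1/\eta))$ in $1/\eta$ steps.

\subsection{Convergence of Gradient Descent}

We first give a deterministic criterion for convergence.

\begin{theorem}\label{thm:small}
Let the training inputs be $(N,\rho)$-clustered. Let $\Wb^{(0)}$ be any point with $\cL_0<(\log2)/n$ and $\|\Wb_l^{(0)}\|_2\leq\Lambda$ for all $l$. For the iterates \eqref{eq:gd}, define
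\[
R_k=\sqrt{NL}\,\Lambda+\|\Wb^{(k)}-\Wb^{(0)}\|,\qquad \mu_k=\frac{Q_k}{\nu R_k^L}.
\]
Suppose that $\eta\leq R_0^2$, $\rho\leq\uC\mu_0^2$, and
\begin{equation}\label{eq:cond}
Q_0+\log(R_0^2/\eta)\geq\oC\mu_0^{-5}(1+1/Q_0).
\end{equation}
Then the following hold.
\begin{enumerate}[label=(\roman*)]
\item For every $k\geq0$, $\ \mu_k\geq\mu_0/2\ $ and $\ \dfrac1{\cL_k}\geq\dfrac1{2\cL_0}+\dfrac{\eta Q_0^2}{80R_0^2}\,k$.
\item As $k\to\infty$, $\cL_k\cdot k(\log k)^{2-2/L}$ stays between two positive numbers.
\item The normalized margin $\min_iq_i(\Wb^{(k)})/(\nu\|\Wb^{(k)}\|^L)$ converges to a limit $\mu_\infty\geq\mu_0/2$, and every limit point of $\Wb^{(k)}/\|\Wb^{(k)}\|$ is a KKT direction.
\end{enumerate}
\end{theorem}

\begin{remark}
Condition \eqref{eq:cond} can be met in two ways. From any point with $\cL_0<(\log2)/n$, it holds for an explicit small step size. This settles the question of \citet{lyu2020} for fully connected ReLU networks. It also holds for large step sizes if $Q_0$ is large and $\mu_0$ is not too small. For this second use it is essential that $R_0$ involves spectral norms. At Gaussian initialization $\|\Wb^{(0)}\|$ has order $\sqrt m$, and the usual normalized margin would be far too small.
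\end{remark}

We now state the result for random initialization. We say that $\Wb^{(0)}$ \emph{has gradient margin $\gamma$} if
\begin{equation}\label{eq:margin}
\Big\|\sum_{i=1}^n\pi_i\nabla q_i(\Wb^{(0)})\Big\|\geq\gamma\sqrt m\qquad\text{for every probability vector }\pi.
\end{equation}

\begin{theorem}\label{thm:main}
Let $n\geq2$, $\gamma\in(0,1]$, $\delta\in(0,1/2]$, and let the training inputs be $(N,\rho)$-clustered. Put $\beta=\gamma^4(\log m)^{-3/2}$ and suppose that
\[
m\geq\max\big\{d,\ \oC\beta^{-12}N^{5L}\log^2(n/\delta)\big\},\qquad \rho\leq\uC\beta^2N^{-L},\qquad 0<\eta\leq\uC\beta/\sqrt m.
\]
With probability at least $1-\delta$ over Gaussian initialization, if \eqref{eq:margin} holds, then the iterates \eqref{eq:gd} satisfy
\[
\cL_k\leq\frac{\oC N}{\beta^2\eta m\,k}\qquad\text{for all }k\geq\frac{\oC(n+\eta m)}{\eta\sqrt m},
\]
and conclusions (ii) and (iii) of Theorem~\ref{thm:small} hold with $\mu_\infty\geq\uC\beta N^{-L/2}$.
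\end{theorem}

\begin{remark}
Condition \eqref{eq:margin} is the standard separability condition of \citet{ji2020a,chen2021}, and it is required only at initialization. If the Gram matrix of the vectors $m^{-1/2}\nabla f_{\Wb^{(0)}}(\xb_i)$ has smallest eigenvalue $\lambda_0$, it holds for \emph{every} labeling with $\gamma=\sqrt{\lambda_0/n}$. Neither the width nor the step size depends on a target accuracy. Since $\cL_k\to0$ forces $\|\Wb^{(k)}\|\to\infty$, the theorem follows GD arbitrarily far from initialization.
\end{remark}

\subsection{Generalization under Specific Data Distribution Assumptions}

Suppose now that the examples are drawn independently from a distribution $\cD$. We use the random feature assumption of \citet{cao2020}.

\begin{assumption}\label{as:rf}
There are $\gamma_0>0$ and a function $\phi:\RR^d\to[-1,1]$ such that $y\,\mathbb E_{\ub\sim N(\mathbf 0,\Ib)}[\phi(\ub)\sigma(\ub^\top\xb)]\geq\gamma_0$ on the support of $\cD$.
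\end{assumption}

\begin{corollary}\label{cor:gen}
Let $L\geq2$, let Assumption~\ref{as:rf} hold, and take $m,\eta,N,\rho$ as in Theorem~\ref{thm:main} with $\gamma=2^{-L-2}\gamma_0$. With probability at least $1-C\delta$, the conclusions of that theorem hold. Moreover, there are thresholds $Q_{\min}=\eta m+\Theta(\log(n/\delta))$ and $Q_*=\Theta(\beta\sqrt m)$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Until $Q_k$ first reaches $Q_*$, every iterate with $Q_k\geq Q_{\min}$ has test error at most $\oC[\gamma^{-2}\log^3n+\log(1/\delta)]/n$.
\item If the support of the input distribution is itself $(N,\rho)$-clustered, then all remaining iterates have test error at most $[N+\log(1/\delta)]/n$.
\end{enumerate}
\end{corollary}

The rate in (i) is that of \citet{li2025}; here it holds until the loss is $e^{-\Theta(\beta\sqrt m)}$. In case (ii) there is no stopping time, and the width depends only polylogarithmically on $n$.

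\section{Proof of the Main Theory}\label{sec:proof}

This section proves the results of Section~\ref{sec:main}. The lemmas are proved in Appendix~\ref{app:lemmas}.

\subsection{Proof of Theorem~\ref{thm:descent}}

Consider a neuron whose nearest sign change is $r$ steps away. On windows shorter than $r$ it is linear. On windows much longer than $r$, its preactivation is small compared with the window length. So it obstructs linearization at essentially one time scale. The next lemma makes this precise.

\begin{lemma}\label{lem:linear}
Let $\Wb^{(0)},\dots,\Wb^{(B)}$ be any sequence with $\|\Wb_l^{(k)}\|_2\leq R$ and $\|\Wb^{(k+1)}-\Wb^{(k)}\|\leq\omega$, and let $\|\xb\|_2\leq1$. There are numbers $e(a,s)\geq0$, for $0\leq a\leq B$ and $s\in\{1,2,4,\dots\}$, such that $\sum_s\sum_ae(a,s)^2\leq11L^3B$ and, whenever $|k-a|\leq s$,
\[
\big|f_{\Wb^{(a)}}(\xb)-f_{\Wb^{(k)}}(\xb)-\la\nabla f_{\Wb^{(k)}}(\xb),\Wb^{(a)}-\Wb^{(k)}\ra\big|\leq\nu R^{L-1}s\omega\,\big[e(a,s)+Ls\omega/R\big].
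\]
\end{lemma}

We also need that the weights of the examples barely change within a block.

\begin{lemma}\label{lem:apriori}
Under the hypotheses of Theorem~\ref{thm:descent}, let $\omega=C_1\eta\cE_0G$ with $C_1=2^L\sqrt L$. Then $B\omega\leq C_1\kappa\min\{R,1/G\}$, and each of the first $B$ steps has length at most $\omega$. For all $k\leq B$, $l\in[L]$ and $i\in[n]$, we have $\|\Wb_l^{(k)}\|_2\leq2R$ and
\[
|q_i(\Wb^{(k)})-q_i(\Wb^{(0)})|\leq C\kappa,\qquad |\ell'(q_i(\Wb^{(k)}))-\ell'(q_i(\Wb^{(0)}))|\leq C\kappa\,|\ell'(q_i(\Wb^{(0)}))|.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:descent}]
We may assume $\cE_0>0$. Let $\Psi(\Wb)=\frac1n\sum_i\ell'(q_i(\Wb^{(0)}))\,q_i(\Wb)$, and write $\Psi_k=\Psi(\Wb^{(k)})$. By Lemma~\ref{lem:apriori}, \eqref{eq:basic}, \eqref{eq:lip} and Taylor's formula for $\ell$,
\begin{equation}\label{eq:psi}
\|\nabla L_S(\Wb^{(k)})-\nabla\Psi(\Wb^{(k)})\|\leq C\kappa\cE_0G,\qquad |\cL_B-\cL_0-(\Psi_B-\Psi_0)|\leq C\kappa\cE_0GB\omega.
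\end{equation}
Apply Lemma~\ref{lem:linear} to each $\xb_i$, with $2R$ in place of $R$, and average the resulting numbers with the weights $|\ell'(q_i(\Wb^{(0)}))|/(n\cE_0)$. By Jensen's inequality the averages $e(a,s)$ satisfy $\sum_s\sum_ae(a,s)^2\leq CB$. For $|k-a|\leq s\leq B$ we get
\begin{equation}\label{eq:psilin}
\big|\Psi_a-\Psi_k-\la\nabla\Psi(\Wb^{(k)}),\Wb^{(a)}-\Wb^{(k)}\ra\big|\leq C\cE_0Gs\omega\,[e(a,s)+\kappa].
\end{equation}

Consider a window from $a$ to $b=a+s\leq B$. For each $a\leq k<b$, apply \eqref{eq:psilin} at both endpoints and subtract. This compares $\Psi_b-\Psi_a$ with $\la\nabla\Psi(\Wb^{(k)}),\Wb^{(b)}-\Wb^{(a)}\ra$. Since $\Wb^{(b)}-\Wb^{(a)}$ lies in the range of $\cP$, the update rule gives
\[
\frac1s\sum_{k=a}^{b-1}\la\nabla L_S(\Wb^{(k)}),\Wb^{(b)}-\Wb^{(a)}\ra=-\frac{\|\Wb^{(b)}-\Wb^{(a)}\|^2}{\eta s}.
\]
Averaging over $k$ and using \eqref{eq:psi}, we obtain
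\begin{equation}\label{eq:window}
\Psi_b-\Psi_a+\frac{\|\Wb^{(b)}-\Wb^{(a)}\|^2}{\eta(b-a)}\leq C\cE_0Gs\omega\,[e(a,s)+e(b,s)+\kappa].
\end{equation}

We now choose the windows. There are at least $\frac12\log_2B$ dyadic scales $s\leq\sqrt B$, so one of them has $\sum_ae(a,s)^2\leq CB/\log B$. By the Cauchy--Schwarz inequality, $\sum_ae(a,s)\leq CB/\sqrt{\log B}$. Hence some residue class modulo $s$ contributes at most $CB/(s\sqrt{\log B})$ to this sum. Cut $[0,B]$ at the points of that class.

This gives windows of length $s$ and at most two shorter end pieces. On an end piece, the left side of \eqref{eq:window} is at most $C\cE_0Gs\omega+s\omega^2/\eta\leq C\cE_0G\omega\sqrt B$. Summing over all pieces $[a,b]$,
\[
\Psi_B-\Psi_0+\sum_{[a,b]}\frac{\|\Wb^{(b)}-\Wb^{(a)}\|^2}{\eta(b-a)}\leq C\cE_0G\omega\Big(\frac B{\sqrt{\log B}}+B\kappa+\sqrt B\Big).
\]
By the Cauchy--Schwarz inequality, the sum on the left is at least $\|\Wb^{(B)}-\Wb^{(0)}\|^2/(\eta B)$. Substituting $\omega=C_1\eta\cE_0G$ and using \eqref{eq:psi} proves \eqref{eq:descent}.
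\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

The construction is a train of gears. Discretization error turns the smallest gear, each gear turns one of twice its size, and the largest one pushes the loss up.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The trajectory.} Let $\wb_0=(-1,1)$ and $K_0=\{(u_1,u_2):u_1>1/2,\ u_2>-1/2\}$. For $e=1,2,3$, let $\wb_e$ and $K_e$ be their counterclockwise rotations by $e\pi/2$. For $j=0,\dots,J$, let $\bt_j(k)\in\mathbb Z^2$ start at $(2^j,0)$, take $2^j$ steps equal to $\wb_0$, then $2^j$ steps equal to $\wb_1$, and so on periodically. Write $\ub_j(k)=\bt_j(k+1)-\bt_j(k)$. If $\ub_j(k)=\wb_e$, then $\bt_j(k)$ lies in $K_e$ and outside the closures of the other three cells.

\emph{A gate.} Let $A$ be an affine function and $K=\{\min_{r\leq4}\alpha_r>0\}$, with $\alpha_1,\dots,\alpha_4$ affine. Define
\[
\chi=\sigma\big(\min_r\alpha_r\big),\qquad g_{A,K}=\sigma(A+\chi)-\sigma(A-\chi)-\sigma(\chi).
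\]
At a point of $K$ where $A=0$, the gate has value $0$ and gradient $\nabla A$, because the two contributions of $\chi$ cancel. Outside the closure of $K$, it has value $0$ and gradient $0$, because $\chi$ is inactive and the first two neurons coincide. Both statements hold for the backpropagation gradient, regardless of ties in the minimum.

\emph{The function.} For $j\geq1$, a period of the pair $(\bt_{j-1},\bt_j)$ consists of eight straight segments, which lie in eight different cells $K_e\times K_{e'}$. On the segment in $K_e\times K_{e'}$, the function $\la\wb_e,\bt_{j-1}\ra-\la\wb_{e'},\bt_j\ra$ is constant, since $\|\wb_e\|_2=\|\wb_{e'}\|_2$. Subtract this constant to obtain $A$, and let $\psi_j$ be the sum of the eight corresponding gates. At every point of the trajectory,
\[
\psi_j=0,\qquad \nabla_{\bt_{j-1}}\psi_j=\ub_{j-1},\qquad \nabla_{\bt_j}\psi_j=-\ub_j.
\]
The point $\bt_0$ visits only one point in each cell. So four gates give a function $\psi_0$ with $\psi_0=0$ and $\nabla_{\bt_0}\psi_0=-\ub_0$ on the trajectory. Put
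\[
\Phi=\sum_{j=0}^J(2J+1-j)\,\psi_j+J\la\wb_0,\bt_J\ra.
\]
For $k<2^J$ we have $\ub_J(k)=\wb_0$, and hence $\nabla_{\bt_j}\Phi=-\ub_j(k)$ for every $j$. Thus GD on $\Phi$ with unit step follows the trajectory, and each step increases $\Phi$ by $2J$.

\emph{The network.} Take $d=1$, $\xb_1=y_1=1$ and $\lambda=\eta J^{-3/2}$. The first layer has one neuron with weight $1$, which is copied through the layers to supply biases. Its other weights are the coordinates of $\lambda\bt_j$ plus $\lambda2^{j+1}$. Only these other weights are trained. Layers two and three compute the minima, using $\min\{a,b\}=a-\sigma(a-b)$. Layer four computes $\chi$, and layer five the gates. All quantities are scaled by $\lambda$. Those needed later are carried by neurons that offsets of size $O(\lambda2^j)$ keep strictly active.

Apart from the biases, each matrix after the first has $O(1)$ nonzero entries of size $O(1)$ in each row and column. The biases and the first layer have Euclidean norm $O(1+\lambda2^J)=O(1)$. So all spectral norms are $O(1)$. Choose $\vb$ so that $L_S=J^{-3/2}\lambda\Phi$ up to an additive constant. It has $O(J)$ entries of size $O(J^{-1/2})$, so $\nu=O(1)$. A step of \eqref{eq:pgd} is then a unit step on $\Phi$, and it increases $L_S$ by $2J\cdot J^{-3/2}\lambda=2\eta/J^2$.
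\end{proof}

\subsection{Proof of Theorem~\ref{thm:small}}

We follow the strategy of \citet{lyu2020}, comparing the growth of the margin with the growth of the norm. There are two changes: steps are replaced by blocks, and the starting point is counted only on the span of the current features.

Note that $\|\Wb_l^{(k)}\|_2\leq R_k$, so $\mu_k\leq1$. Let $M_k=Q_k+\log(R_0^2/\eta)$. The \emph{block starting at $a$} has length $B=\lceil e^{M_a/2}\rceil$ and ends at $b=a+B$. For this block we write
\[
t=\eta B\cE_a,\qquad D=\|\Wb^{(b)}-\Wb^{(a)}\|,\qquad \epsilon_a=C_2\Big(\frac1{\mu_0^2\sqrt{M_a}}+\frac{\rho R_0}{\mu_0R_a}\Big),
\]
where $C_2$ is a large constant. If $Q_a\geq Q_0$, then $M_a^{-1/2}\leq M_0^{-2/5}Q_a^{-1/10}$ and $(R_0/R_a)^L\leq Q_0/(\mu_0Q_a)$. Choosing $\oC$ and $\uC$ after $C_2$, the hypotheses of the theorem therefore give
\begin{equation}\label{eq:eps}
\epsilon_a\leq\frac1{800L}\Big(\frac{Q_0}{Q_a}\Big)^{1/(10L)}.
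\end{equation}

\begin{lemma}\label{lem:block}
Under the hypotheses of Theorem~\ref{thm:small}, suppose that $Q_a\geq Q_0$ and $\mu_a\geq\mu_0/2$. Then:
\begin{enumerate}[label=(\alph*)]
\item $D\leq CtQ_a/(\mu_aR_a)$. For $a\leq k\leq b$, each of $\|\Wb^{(k)}-\Wb^{(a)}\|/R_a$, $|Q_k/Q_a-1|$ and $|q_i(\Wb^{(k)})-q_i(\Wb^{(a)})|$ is at most $1/M_a$.
\item There is $\Vb$ with $\|\Vb\|\leq R_a$ and $\|\Vb-\Wb^{(a)}\|\leq\|\Wb^{(0)}\|$ such that $\la\Wb^{(b)}-\Wb^{(a)},\Vb\ra\geq(1-\epsilon_a)tLQ_a$.
\item $\cL_a-\cL_b\geq(1-\epsilon_a)\cE_aD^2/t$ and $\log(Q_b/Q_a)\geq(1-\epsilon_a)D^2/(tQ_a)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Divide the iterations into consecutive blocks, starting at $0$.

\emph{Part (i).} We show by induction that Lemma~\ref{lem:block} applies to every block. If it applies at $a$, then (b) gives $D\geq(1-\epsilon_a)tLQ_a/R_a$, and (c) gives
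\[
\log(Q_b/Q_a)\geq(1-\epsilon_a)^2LD/R_a>0.
\]
Since $\log(R_b/R_a)\leq D/R_a$ and $(1-\epsilon_a)^{-2}\leq1+4\epsilon_a$, it follows that
\begin{equation}\label{eq:mono}
\log(\mu_b/\mu_a)\geq-4\epsilon_a\log(Q_b/Q_a).
\end{equation}
By \eqref{eq:eps} and $Q_b\leq2Q_a$, the sum of $4\epsilon_a\log(Q_b/Q_a)$ over all blocks so far is at most
\[
\frac1{100L}\int_{Q_0}^\infty\Big(\frac{Q_0}Q\Big)^{1/(10L)}\frac{dQ}Q=\frac1{10}.
\]
Hence $\mu_b\geq0.9\mu_0$, which completes the induction. By (a), $\mu_k\geq\mu_0/2$ also holds inside the blocks.

By (b), (c) and $\cE_a\geq\cL_a/2$,
\begin{equation}\label{eq:rate}
\frac1{\cL_b}-\frac1{\cL_a}\geq\frac{\cL_a-\cL_b}{\cL_a^2}\geq\frac{\eta B}{10}\Big(\frac{Q_a}{R_a}\Big)^2.
\end{equation}
Here $Q_a/R_a=\nu\mu_aR_a^{L-1}\geq Q_0/(2R_0)$. By (a) and $|\ell'|\leq\ell$, we have $\cL_k\leq2\cL_b$ for $a\leq k\leq b$. Summing \eqref{eq:rate} proves (i).

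\emph{Part (ii).} Part (i) implies $Q_k\to\infty$ and $R_k\to\infty$. By (a) and \eqref{eq:lip}, each margin changes by at most $Ct[Q_a/(\mu_aR_a)]^2$ over a block. So \eqref{eq:rate} also holds in the reverse direction, up to a factor $C\mu_0^{-2}$. Let $u_k=1/\cL_k$, and write $\asymp$ for equality up to factors independent of $k$. Then $Q_k/R_k\asymp Q_k^{1-1/L}\asymp(\log u_k)^{1-1/L}$. Therefore $(u_b-u_a)/(\log u_a)^{2-2/L}\asymp B$ for late blocks, and $u_b\leq2u_a$. Summing gives $u_k/(\log u_k)^{2-2/L}\asymp k$, which is equivalent to (ii).

\emph{Part (iii).} The negative parts of the increments $\log(\mu_b/\mu_a)$ are summable by \eqref{eq:mono}, and $\mu_k\leq1$. So these increments are absolutely summable. With (a), this gives $\mu_k\to\mu_\infty\geq\mu_0/2$. Since $R_k/\|\Wb^{(k)}\|\to1$, \eqref{eq:Q1} and \eqref{eq:Q2} show that the normalized margin has the same limit.

For each block put
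\[
\bT_a=\frac{\Wb^{(a)}}{\|\Wb^{(a)}\|},\qquad \Hb_a=\frac{R_a}{tLQ_a}\big(\Wb^{(b)}-\Wb^{(a)}\big).
\]
By (a), $\Hb_a$ is bounded, and $\bT_a$ has the same limit points as $\Wb^{(k)}/\|\Wb^{(k)}\|$. By (b), $\liminf\la\Hb_a,\bT_a\ra\geq1$.

Suppose that $\bT_a\to\bT$ and $\|\Hb_a\|\to1$ along a subsequence. Then $\Hb_a\to\bT$ along it. The gradient $\nabla q_i$ is homogeneous of degree $L-1$. So by \eqref{eq:gd} and (a), $L\nu\mu_\infty\Hb_a$ is $1+o(1)$ times a convex combination of the gradients $\nabla q_i(\Wb^{(k)}/\|\Wb^{(a)}\|)$, $a\leq k<b$, with weights proportional to $|\ell'(q_i(\Wb^{(k)}))|$. These gradients are bounded and are evaluated at points tending to $\bT$. If $i$ does not minimize $q_i(\bT)$, its margin exceeds the smallest one by an amount tending to infinity, so its total weight tends to zero. Hence $\bT$ is a KKT direction.

Now let $\bT$ be a limit point that is not a KKT direction. By the previous paragraph, there is $r>0$ such that every late block with $\|\bT_a-\bT\|\leq r$ has $\|\Hb_a\|\geq1+r$. For such a block, (c) gives
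\[
\log(\mu_b/\mu_a)\geq\big[(1-\epsilon_a)\|\Hb_a\|-1\big]LD/R_a\geq rD/(2R_a).
\]
So the sum of $D/R_a$ over these blocks is finite. For late blocks, $\|\bT_b-\bT_a\|\leq3D/R_a$. Hence, after a sufficiently late visit within $r/2$ of $\bT$, the sequence $\bT_a$ stays within $r$ of $\bT$ forever. The sum of $D/R_a$ over all blocks is then finite, which contradicts $R_k\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

It remains to show that GD reaches a point satisfying \eqref{eq:cond} while it is still close to initialization. We use the following known result.

\begin{lemma}[{\citealp[Lemmas 5.2 and 5.3]{cao2020}}]\label{lem:cg}
Under Gaussian initialization, suppose that $\tau\leq c(\log m)^{-3/2}$ and $m\geq C\max\{\log(mn/\delta),\tau^{-4/3}\log[m/(\tau\delta)]\}$. With probability at least $1-\delta$, for all $i\in[n]$ and all $\Wb,\Wb'$ within distance $\tau$ of $\Wb^{(0)}$, we have $|q_i(\Wb^{(0)})|\leq C\sqrt{\log(n/\delta)}$ and
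\[
|q_i(\Wb)-q_i(\Wb')-\la\nabla q_i(\Wb'),\Wb-\Wb'\ra|\leq C\tau^{1/3}\sqrt{m\log m}\,\|\Wb-\Wb'\|.
\]
\end{lemma}

Put $A=5^{L-1}\sqrt L$, $C_3=4(4+A^2)$ and $\zeta=\gamma/(8C_3)$. Choose $\tau=c\gamma^3(\log m)^{-3/2}\leq\gamma$ with $c$ so small that the last bound is at most $\zeta\sqrt m\|\Wb-\Wb'\|$. With a large constant $C_4$, define
\[
Q_{\min}=\eta m+C_4\log(n/\delta),\qquad Q_*=\frac{\gamma\tau\sqrt m}{2C_3},\qquad r(Q)=\frac{C_3Q}{\gamma\sqrt m}.
\]
The hypotheses of Theorem~\ref{thm:main} imply those of Lemma~\ref{lem:cg}, and also $Q_{\min}\leq Q_*$. Since $m\geq d$, the standard bound for Gaussian matrices gives $\|\Wb_l^{(0)}\|_2\leq4$ for all $l$, except with probability $Le^{-cm}$.

We work on this event and on that of Lemma~\ref{lem:cg}, applied with $\delta/2$, and we assume \eqref{eq:margin}. Then $|q_i(\Wb^{(0)})|\leq Q_{\min}/8$. Within distance $\tau$ of $\Wb^{(0)}$, each $q_i$ is $A\sqrt m$-Lipschitz and $\|\nabla q_i\|\leq A\sqrt m$.

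\begin{lemma}\label{lem:lazy}
Let $Q\in[Q_{\min},Q_*]$, and suppose that $Q_j\leq Q$ for all $j<k$. Then
\[
\|\Wb^{(k)}-\Wb^{(0)}\|\leq r(Q)\leq\tau/2,\qquad \eta\sqrt m\sum_{j<k}\cE_j\leq1,\qquad \|\nabla L_S(\Wb^{(k)})\|\geq\gamma\sqrt m\,\cE_k/2.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $k_*$ be the first $k$ with $Q_k\geq Q_*$. For $j<k_*$, \eqref{eq:Q1} gives $\cE_j\geq e^{-Q_*}/(2n)$. So $k_*$ is finite by Lemma~\ref{lem:lazy}.

Let $k_1$ be the first $k$ with $\cL_k\leq\bar\cL:=[4A^2(n+\eta m)]^{-1}$. Since $Q_k\geq Q_{\min}$ implies $\cL_k\leq\bar\cL$, we have $k_1\leq k_*$. For $j<k_1$, \eqref{eq:Q1} gives $\cE_j\geq\bar\cL/2$. Hence $k_1\leq8A^2(n+\eta m)/(\eta\sqrt m)$.

Suppose that $k<k_*$ and $\cL_k\leq\bar\cL$, and let $g=\|\nabla L_S(\Wb^{(k)})\|$. In the next step each margin changes by at most $A\sqrt m\,\eta g\leq A^2\eta m\cE_k\leq1/4$. For $|u|\leq1/4$ we have $\ell(z+u)\leq\ell(z)+\ell'(z)u+|\ell'(z)|u^2$. Lemmas~\ref{lem:cg} and~\ref{lem:lazy} therefore give
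\[
\cL_{k+1}\leq\cL_k-\eta g^2+\zeta\sqrt m\,\cE_k\eta g+A^2m\cE_k\eta^2g^2\leq\cL_k-\eta g^2/2\leq\cL_k-\eta m\gamma^2\cL_k^2/32.
\]
By induction, the loss decreases for $k_1\leq k\leq k_*$, and $1/\cL_k\geq\eta m\gamma^2(k-k_1)/32$ in this range.

Now apply Theorem~\ref{thm:small} with starting point $\Wb^{(k_*)}$, $\Lambda=5$ and $\nu=\sqrt m$. In its notation,
\[
R_0=5\sqrt{NL},\qquad Q_0\geq c\beta\sqrt m,\qquad \mu_0\geq c\beta N^{-L/2}.
\]
The conditions $\eta\leq R_0^2$ and $\rho\leq\uC\mu_0^2$ hold by hypothesis. Condition \eqref{eq:cond} holds because $\sqrt m\geq\oC^{1/2}\beta^{-6}N^{5L/2}$. Part (i) of that theorem and the previous paragraph give $1/\cL_k\geq c\beta^2\eta m(k-k_1)/N$ for all $k\geq k_1$. This is the claimed bound once $k\geq2k_1$. Parts (ii) and (iii) give the remaining claims.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:gen}}

We use two known results. First, under Assumption~\ref{as:rf}, if $m\geq C\gamma_0^{-2}\log(n/\delta)$, then \eqref{eq:margin} holds with $\gamma=2^{-L}\gamma_0/\sqrt8$ with probability at least $1-\delta$ \citep[Lemma B.3]{cao2020}. Second, consider an $H$-smooth loss with values in $[0,1]$ and a class with worst-case Rademacher complexity $\mathfrak R_n$. With probability at least $1-\delta$, every predictor with zero empirical loss has expected loss at most $C[H\mathfrak R_n^2\log^3n+\log(1/\delta)/n]$ \citep[Theorem 1]{srebro2010}.

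\begin{proof}[Proof of Corollary~\ref{cor:gen}]
The first result shows that Theorem~\ref{thm:main} applies.

For (i), let $k<k_*$ with $Q_k\geq Q_{\min}$. The loss exceeds $\bar\cL$ before $k_1$ and decreases from $k_1$ to $k$, so $Q_j\leq Q_k$ for all $j<k$. By Lemma~\ref{lem:lazy}, $\Ub=(\Wb^{(k)}-\Wb^{(0)})/r(Q_k)$ has norm at most $1$. Let $h(\xb)=m^{-1/2}\la\nabla f_{\Wb^{(0)}}(\xb),\Ub\ra$. Given $\Wb^{(0)}$, the class of all such linear predictors has $\mathfrak R_n\leq A/\sqrt n$.

Call an input good if the conclusions of Lemma~\ref{lem:cg} hold for it. Apply that lemma to a single input with failure probability $\delta/n$, and then use Markov's inequality. With probability at least $1-\delta$, the inputs that are not good have mass at most $1/n$. At a good input,
\[
\big|f_{\Wb^{(k)}}(\xb)/Q_k-C_3h(\xb)/\gamma\big|\leq1/8+\zeta C_3/\gamma=1/4.
\]
Thus $yh(\xb)\geq3\gamma/(4C_3)$ on the training set, while $yh(\xb)\leq\gamma/(4C_3)$ at every good misclassified point. The second result, for a $C\gamma^{-2}$-smooth ramp between these two levels, proves (i).

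For (ii), the function in Assumption~\ref{as:rf} is $1$-Lipschitz and $\rho<\gamma_0$, so the label is constant on each cluster. Use the notation of Theorem~\ref{thm:small}, started at $k_*$. The network is $\nu R_k^L$-Lipschitz in its input, and its training margins are at least $\nu R_k^L\mu_0/2$. As $2\rho<\mu_0/2$, it is correct on every cluster that contains a training input. A union bound over the $2^N$ sets of clusters shows that, with probability at least $1-\delta$, the other clusters have total mass at most $[N+\log(1/\delta)]/n$.
\end{proof}

\section{Conclusions and Future Work}

We proved a dimension-free descent lemma for ReLU networks and showed that its error is necessarily polylogarithmic. With it, we followed gradient descent with a constant step size from random initialization to the KKT directions of margin maximization, on a network of fixed width.

Several questions remain open. The optimal exponent of $\log B$ lies between $1/2$ and $2$, and our lower bound freezes some weights. Our width requirement is polynomial for each depth, but its degree grows with the depth. Finally, our convergence results hold for all iterations on general data, while our test error bound does so only on clustered data.

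\appendix

\section{Matrix Product Representation for Deep ReLU Networks}\label{app:rep}

For an input $\xb=\xb_0$, let $\zb_l=\Wb_l^\top\xb_{l-1}$ and $\xb_l=\sigma(\zb_l)=\bS_l\zb_l$, where $\bS_l$ is diagonal with entries $\ind\{z_{l,j}>0\}$. In the appendices, $\xb_l$ with a layer index $l$ denotes this hidden output. Backpropagation computes
\[
\nabla_{\Wb_l}f_{\Wb}(\xb)=\xb_{l-1}\bb_l^\top,\qquad \bb_l=\bS_l\Wb_{l+1}\bS_{l+1}\cdots\Wb_L\bS_L\vb.
\]
Suppose that $\|\xb\|_2\leq1$ and that all layers of $\Wb$ and $\Wb'$ have spectral norm at most $R$. Then $\xb_l$ is an $R^l$-Lipschitz function of $\xb$, $\|\xb_l\|_2\leq R^l$ and $\|\bb_l\|_2\leq\nu R^{L-l}$. Moreover,
\begin{equation}\label{eq:basic}
\la\nabla_{\Wb_l}f_{\Wb}(\xb),\Wb_l\ra=f_{\Wb}(\xb),\qquad \|\nabla f_{\Wb}(\xb)\|\leq\sqrt L\,\nu R^{L-1}.
\end{equation}
Write $\bD=\Wb-\Wb'$, and mark the quantities of $\Wb'$ with a prime. Since $\|\zb_l-\zb_l'\|_2\leq R\|\xb_{l-1}-\xb_{l-1}'\|_2+R^{l-1}\|\bD_l\|_2$, induction gives
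\begin{equation}\label{eq:lip}
\|\xb_l-\xb_l'\|_2\leq\|\zb_l-\zb_l'\|_2\leq\sqrt L\,R^{l-1}\|\bD\|,\qquad |f_{\Wb}(\xb)-f_{\Wb'}(\xb)|\leq\sqrt L\,\nu R^{L-1}\|\bD\|.
\end{equation}
Finally, we have the identity
\[
\xb_l-\xb_l'=\bS_l'\Wb_l'^\top(\xb_{l-1}-\xb_{l-1}')+\bS_l'\bD_l^\top\xb_{l-1}'+(\bS_l-\bS_l')\zb_l+\bS_l'\bD_l^\top(\xb_{l-1}-\xb_{l-1}').
\]
Unroll this recursion and multiply by $\vb^\top$. The second terms sum to $\la\nabla f_{\Wb'}(\xb),\bD\ra$. Bounding the third and fourth terms gives
\begin{equation}\label{eq:rem}
|f_{\Wb}(\xb)-f_{\Wb'}(\xb)-\la\nabla f_{\Wb'}(\xb),\bD\ra|\leq\nu\sum_{l=1}^LR^{L-l}\|(\bS_l-\bS_l')\zb_l\|_2+L\nu R^{L-2}\|\bD\|^2.
\end{equation}
This is the decomposition behind Lemma 5.2 of \citet{cao2020}.

\section{Proof of Lemmas in Section~\ref{sec:proof}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:linear}}

We first treat a single neuron.

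\begin{lemma}\label{lem:hardy}
For real numbers $z_0,\dots,z_B$, let $r(a)$ be the smallest value of $|k-a|$ with $\ind\{z_k>0\}\neq\ind\{z_a>0\}$, or $\infty$ if there is no such $k$. Then
\[
\sum_{s\in\{1,2,4,\dots\}}\ \sum_{a=0}^B\frac{z_a^2}{s^2}\,\ind\{r(a)\leq s\}\leq11\sum_{k=0}^{B-1}(z_{k+1}-z_k)^2.
\]
\end{lemma}

\begin{proof}
Summing the geometric series, the left side is at most $\frac43\sum_az_a^2/r(a)^2$. Write $r=\min\{r_-,r_+\}$, where $r_-$ uses only $k<a$ and $r_+$ only $k>a$.

Split the indices into maximal runs on which $\ind\{z_a>0\}$ is constant. On the first run $r_-=\infty$. Consider any other run $\{p+1,\dots,p'\}$. For $a=p+j$ in this run we have $r_-(a)=j$. Since $z_az_p\leq0$,
\[
\frac{|z_a|}{r_-(a)}\leq\frac{|z_a-z_p|}j\leq\frac1j\sum_{k=p}^{p+j-1}|z_{k+1}-z_k|.
\]
Hardy's inequality states that $\sum_j(\frac1j\sum_{i=1}^jc_i)^2\leq4\sum_jc_j^2$ \citep[Theorem 326]{hardy1952}. So this run contributes at most $4\sum_{k=p}^{p'-1}(z_{k+1}-z_k)^2$ to $\sum_az_a^2/r_-(a)^2$. Different runs use disjoint increments. The same bound holds for $r_+$ by symmetry, and $\frac43(4+4)\leq11$.
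\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Let $z_{l,j}^{(k)}$ be the preactivation of neuron $j$ in layer $l$ at $\Wb^{(k)}$, and let $r_{l,j}$ be the function of Lemma~\ref{lem:hardy} for this sequence. Define
\[
e(a,s)=\frac1{s\omega}\sum_{l=1}^LR^{1-l}\Big(\sum_j\big(z_{l,j}^{(a)}\big)^2\,\ind\{r_{l,j}(a)\leq s\}\Big)^{1/2}.
\]
If $|k-a|\leq s$ and a neuron has different activations at $k$ and $a$, then $r_{l,j}(a)\leq s$. So \eqref{eq:rem}, with $\Wb=\Wb^{(a)}$ and $\Wb'=\Wb^{(k)}$, gives the claimed bound on the remainder. By the Cauchy--Schwarz inequality, Lemma~\ref{lem:hardy} and \eqref{eq:lip},
\[
\sum_s\sum_ae(a,s)^2\leq\frac{11L}{\omega^2}\sum_{l=1}^LR^{2-2l}\sum_{k=0}^{B-1}\big\|\zb_l^{(k+1)}-\zb_l^{(k)}\big\|_2^2\leq11L^3B.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:apriori}}

\begin{proof}[Proof of Lemma~\ref{lem:apriori}]
The bound on $B\omega$ follows from the definition of $\kappa$. Suppose that the first $k\leq B$ steps have length at most $\omega$. Then $\|\Wb^{(k)}-\Wb^{(0)}\|\leq B\omega\leq R$, so the spectral norms are at most $2R$. By \eqref{eq:lip}, each margin has changed by at most $C_1GB\omega\leq C_1^2\kappa$. By Gr\"onwall's inequality, $|\ell''|\leq|\ell'|$ implies
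\[
|\ell'(z+u)-\ell'(z)|\leq(e^{|u|}-1)\,|\ell'(z)|.
\]
This gives the bound on $\ell'$, and in particular $\cE_k\leq2\cE_0$. By \eqref{eq:basic}, the next step has length at most $2\eta\cE_0\sqrt L\,\nu(2R)^{L-1}=\omega$. The lemma follows by induction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:block}}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
We drop the subscript $a$ from $Q,R,M,\mu,\cE,\epsilon$, and put $G=\nu R^{L-1}=Q/(\mu R)$. The hypotheses give $M\geq\oC$ and $\max\{Q,1/Q,1/\mu\}\leq M$. By \eqref{eq:Q2}, $\eta\cE/R^2\leq e^{-M}$. Hence
\[
\kappa=\eta B\cE(G^2+G/R)\leq4M^4e^{-M/2}\leq M^{-3}.
\]
So Theorem~\ref{thm:descent} and Lemma~\ref{lem:apriori} apply to the block.

\emph{Part (a).} Lemma~\ref{lem:apriori} gives $D\leq B\omega=C_1tG$, as well as the bounds on $\Wb^{(k)}$ and $q_i$. Since $|\ell'|\leq\ell$, the loss changes by a factor at most $e^{C\kappa}$. Since $|(\log\ell)'|\geq1/2$ on $[-1,\infty)$, we get $|Q_k-Q|\leq C\kappa\leq Q/M$.

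\emph{Part (b).} Let $\Pb_l$ be the orthogonal projection onto the span of the layer-$(l-1)$ outputs of the $N$ cluster centers under $\Wb^{(a)}$. Define
\[
\Vb_l=\Wb_l^{(a)}-(\Ib-\Pb_l)\Wb_l^{(0)}=\big(\Wb_l^{(a)}-\Wb_l^{(0)}\big)+\Pb_l\Wb_l^{(0)}.
\]
Since $\|\Pb_l\Wb_l^{(0)}\|_F\leq\sqrt N\Lambda$, both norm bounds on $\Vb$ hold.

Fix $a\leq k<b$ and an example $i$, and let $\xb_{l-1},\bb_l$ be its forward and backward vectors at $\Wb^{(k)}$. Compare $\xb_{l-1}$ with the output of the nearest center under $\Wb^{(a)}$. This gives $\|(\Ib-\Pb_l)\xb_{l-1}\|_2\leq C(\kappa+\rho)R^{l-1}$, and therefore
\[
\big|\xb_{l-1}^\top(\Ib-\Pb_l)\Wb_l^{(0)}\bb_l\big|\leq C(\kappa+\rho)G\Lambda\leq C(\kappa+\rho)\frac{QR_0}{\mu R}.
\]
By \eqref{eq:basic} and Lemma~\ref{lem:apriori},
\[
\la\nabla q_i(\Wb^{(k)}),\Wb^{(a)}\ra\geq Lq_i(\Wb^{(k)})-CGB\omega\geq LQ-C\kappa.
\]
For $C_2$ large enough, these two bounds give $\la\nabla q_i(\Wb^{(k)}),\Vb\ra\geq(1-\epsilon/2)LQ$. The vector $\Wb^{(b)}-\Wb^{(a)}$ is a nonnegative combination of these gradients, with total weight $\eta\sum_{k=a}^{b-1}\cE_k\geq(1-C\kappa)t$. This proves (b).

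\emph{Part (c).} By (b), $D\geq tQ/(2R)=t\mu G/2$, so $tG^2\leq4D^2/(t\mu^2)$. Since $\log B\geq M/2$, Theorem~\ref{thm:descent} gives
\[
\cL_a-\cL_b\geq\cE\Big(\frac{D^2}t-\frac{CtG^2}{\sqrt M}\Big)\geq\Big(1-\frac\epsilon2\Big)\frac{\cE D^2}t.
\]
In particular $Q_b>Q$. By convexity of $\ell$ and \eqref{eq:Q1},
\[
n(\cL_a-\cL_b)=\ell(Q)-\ell(Q_b)\leq|\ell'(Q)|\,(Q_b-Q)\leq n\cE\,(Q_b-Q).
\]
Finally, $\log(Q_b/Q)\geq(Q_b-Q)/Q_b\geq(1-1/M)(Q_b-Q)/Q$ by (a). Since $1/M\leq\epsilon/2$, this proves (c).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lazy}}

\begin{proof}[Proof of Lemma~\ref{lem:lazy}]
Let $\bD$ be the point of smallest norm in the convex hull of the gradients $\nabla q_i(\Wb^{(0)})$, normalized to unit length. By \eqref{eq:margin}, $\la\nabla q_i(\Wb^{(0)}),\bD\ra\geq\gamma\sqrt m$ for all $i$. Let $\|\Wb-\Wb^{(0)}\|\leq\tau/2$. Expand the difference $q_i(\Wb+\tau\bD/2)-q_i(\Wb)$ by Lemma~\ref{lem:cg}, once around $\Wb$ and once around $\Wb^{(0)}$. Comparing the two expansions gives
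\begin{equation}\label{eq:dir}
\la\nabla q_i(\Wb),\bD\ra\geq(\gamma-4\zeta)\sqrt m\geq\gamma\sqrt m/2.
\end{equation}
So the third claim follows from the first.

Write $r=r(Q)$ and $\Ub^{(j)}=\Wb^{(j)}-\Wb^{(0)}$, and assume inductively that $\|\Ub^{(j)}\|\leq r$ for all $j<k$. We have $\Ub^{(j+1)}=\Ub^{(j)}+h_j\mathbf g_j$, where
\[
h_j=\eta\sqrt m\,\cE_j\leq\frac Q{\sqrt m},\qquad \mathbf g_j=\frac1{\sqrt m}\sum_i\pi_i\nabla q_i(\Wb^{(j)}),\qquad \pi_i=\frac{|\ell'(q_i(\Wb^{(j)}))|}{n\cE_j}.
\]
Let $T=\sum_{j<k}h_j$. By \eqref{eq:dir}, $\|\Ub^{(k)}\|\geq\gamma T/2$.

For the upper bound, fix $j<k$ and write $q_i=q_i(\Wb^{(j)})$. Since $Q_j\leq Q$, \eqref{eq:Q1} gives $\pi_i\leq2e^{Q-q_i}$. Using $ue^{-u}\leq1/e$,
\[
\sum_i\pi_iq_i\leq Q+\log n+\sum_i2e^{Q-q_i}\max\{q_i-Q-\log n,0\}\leq Q+\log n+1.
\]
By Lemma~\ref{lem:cg}, $\la\nabla q_i(\Wb^{(j)}),\Ub^{(j)}\ra\leq q_i+Q/8+\zeta\sqrt m\,r$. Hence $\la\mathbf g_j,\Ub^{(j)}\ra\leq2Q/\sqrt m+\zeta r$. Expanding the squares and using $\|\mathbf g_j\|\leq A$,
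\[
\|\Ub^{(k)}\|^2\leq T\Big[(4+A^2)\frac Q{\sqrt m}+2\zeta r\Big]\leq\frac{\gamma Tr}2\leq r\,\|\Ub^{(k)}\|.
\]
Thus $\|\Ub^{(k)}\|\leq r$, and $T\leq2r/\gamma\leq\tau/\gamma\leq1$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Allen-Zhu et~al.(2019)]{allen2019}
Z.~Allen-Zhu, Y.~Li and Z.~Song. A convergence theory for deep learning via over-parameterization. \emph{ICML}, 2019.

\bibitem[Bianchi et~al.(2022)]{bianchi2022}
P.~Bianchi, W.~Hachem and S.~Schechtman. Convergence of constant step stochastic gradient descent for non-smooth non-convex functions. \emph{Set-Valued and Variational Analysis}, 2022.

\bibitem[Bolte and Pauwels(2021)]{bolte2021}
J.~Bolte and E.~Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. \emph{Mathematical Programming}, 2021.

\bibitem[Cai et~al.(2024)]{cai2024}
Y.~Cai, J.~Wu, S.~Mei, M.~Lindsey and P.~L. Bartlett. Large stepsize gradient descent for non-homogeneous two-layer networks: Margin improvement and fast optimization. \emph{NeurIPS}, 2024.

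\bibitem[Cai et~al.(2025)]{cai2025}
Y.~Cai, K.~Zhou, J.~Wu, S.~Mei, M.~Lindsey and P.~L. Bartlett. Implicit bias of gradient descent for non-homogeneous deep networks. \emph{ICML}, 2025.

\bibitem[Cao and Gu(2020)]{cao2020}
Y.~Cao and Q.~Gu. Generalization error bounds of gradient descent for learning over-parameterized deep ReLU networks. \emph{AAAI}, 2020. Lemma numbers refer to arXiv:1902.01384.

\bibitem[Chatterji et~al.(2021)]{chatterji2021}
N.~S. Chatterji, P.~M. Long and P.~L. Bartlett. When does gradient descent with logistic loss interpolate using deep networks with smoothed ReLU activations? \emph{COLT}, 2021.

\bibitem[Chen et~al.(2021)]{chen2021}
Z.~Chen, Y.~Cao, D.~Zou and Q.~Gu. How much over-parameterization is sufficient to learn deep ReLU networks? \emph{ICLR}, 2021.

\bibitem[Cutkosky et~al.(2023)]{cutkosky2023}
A.~Cutkosky, H.~Mehta and F.~Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. \emph{ICML}, 2023.

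\bibitem[Daniilidis and Drusvyatskiy(2020)]{daniilidis2020}
A.~Daniilidis and D.~Drusvyatskiy. Pathological subgradient dynamics. \emph{SIAM Journal on Optimization}, 2020.

\bibitem[Davis et~al.(2020)]{davis2020}
D.~Davis, D.~Drusvyatskiy, S.~Kakade and J.~D. Lee. Stochastic subgradient method converges on tame functions. \emph{Foundations of Computational Mathematics}, 2020.

\bibitem[Dorronsoro(1985)]{dorronsoro1985}
J.~R. Dorronsoro. A characterization of potential spaces. \emph{Proceedings of the AMS}, 1985.

\bibitem[Frei et~al.(2023)]{frei2023}
S.~Frei, G.~Vardi, P.~L. Bartlett, N.~Srebro and W.~Hu. Implicit bias in leaky ReLU networks trained on high-dimensional data. \emph{ICLR}, 2023.

\bibitem[G\"urb\"uzbalaban and Overton(2012)]{gurbuz2012}
M.~G\"urb\"uzbalaban and M.~L. Overton. On Nesterov's nonsmooth Chebyshev--Rosenbrock functions. \emph{Nonlinear Analysis}, 2012.

\bibitem[Haas et~al.(2025)]{haas2025}
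M.~Haas, S.~Bordt, U.~von Luxburg and L.~C. Vankadara. On the surprising effectiveness of large learning rates under standard width scaling. \emph{NeurIPS}, 2025.

\bibitem[Hardy et~al.(1952)]{hardy1952}
G.~H. Hardy, J.~E. Littlewood and G.~P\'olya. \emph{Inequalities}, 2nd ed. Cambridge University Press, 1952.

\bibitem[Ji and Telgarsky(2020a)]{ji2020a}
Z.~Ji and M.~Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. \emph{ICLR}, 2020.

\bibitem[Ji and Telgarsky(2020b)]{ji2020b}
Z.~Ji and M.~Telgarsky. Directional convergence and alignment in deep learning. \emph{NeurIPS}, 2020.

\bibitem[Jordan et~al.(2023)]{jordan2023}
M.~I. Jordan, G.~Kornowski, T.~Lin, O.~Shamir and M.~Zampetakis. Deterministic nonsmooth nonconvex optimization. \emph{COLT}, 2023.

\bibitem[Josz and Lai(2024)]{josz2024}
C.~Josz and L.~Lai. Global stability of first-order methods for coercive tame functions. \emph{Mathematical Programming}, 2024.

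\bibitem[Kou et~al.(2023)]{kou2023}
Y.~Kou, Z.~Chen and Q.~Gu. Implicit bias of gradient descent for two-layer ReLU and leaky ReLU networks on nearly-orthogonal data. \emph{NeurIPS}, 2023.

\bibitem[Li et~al.(2025)]{li2025}
Y.~Li, Y.~Lei, Z.-C. Guo and Y.~Ying. Optimal rates for generalization of gradient descent for deep ReLU classification. \emph{NeurIPS}, 2025.

\bibitem[Lyu and Li(2020)]{lyu2020}
K.~Lyu and J.~Li. Gradient descent maximizes the margin of homogeneous neural networks. \emph{ICLR}, 2020.

\bibitem[Nguyen et~al.(2026)]{nguyen2026}
Q.~Nguyen, R.~Yadav, P.~Mody and M.~Schmidt. A minimal ReLU classifier on non-linearly separable data: Convergence and implicit bias at and beyond the edge of stability. arXiv:2610.23007, 2026.

\bibitem[Schechtman and Schreuder(2025)]{schechtman2025}
S.~Schechtman and N.~Schreuder. The late-stage training dynamics of (stochastic) subgradient descent on homogeneous neural networks. \emph{COLT}, 2025.

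\bibitem[Srebro et~al.(2010)]{srebro2010}
N.~Srebro, K.~Sridharan and A.~Tewari. Optimistic rates for learning with a smooth loss. arXiv:1009.3896, 2010.

\bibitem[Telgarsky(2022)]{telgarsky2022}
M.~Telgarsky. Feature selection with gradient descent on two-layer networks in low-rotation regimes. arXiv:2208.02789, 2022.

\bibitem[Wu et~al.(2024)]{wu2024}
J.~Wu, P.~L. Bartlett, M.~Telgarsky and B.~Yu. Large stepsize gradient descent for logistic loss: Non-monotonicity of the loss improves optimization efficiency. \emph{COLT}, 2024.

\bibitem[Zhang et~al.(2020)]{zhang2020}
J.~Zhang, H.~Lin, S.~Jegelka, S.~Sra and A.~Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. \emph{ICML}, 2020.

\bibitem[Zou et~al.(2020)]{zou2020}
D.~Zou, Y.~Cao, D.~Zhou and Q.~Gu. Gradient descent optimizes over-parameterized deep ReLU networks. \emph{Machine Learning}, 2020.

\end{thebibliography}

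\end{document}
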